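\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\uH}{\underline{H}}

\begin{document}

\begin{center}
{\LARGE\textbf{Radical and Incremental Innovation among Case-based Decision-makers: A Short Proof}\par}
\vspace{5mm}
\textit{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
This paper gives a short, self-contained proof of the comparison of radical and incremental innovation in \citet[Proposition~3]{leung}. As in that result, case-based individuals are linked by a uniform network and all receive the same payoff from a superior new product. Say that one product specification leads another if its aspiration threshold for adoption is lower. I show that, as long as at least one threshold is finite, a specification that starts behind can catch up only if it is the more similar to the incumbent, and that it then leads in every later period. Each claim follows from one chain of inequalities on the ratio of cumulative sales.
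\end{abstract}

\section{Introduction}

Does an innovation that starts faster stay ahead? The speed and acceleration of adoption have been central to the study of new products since \cite{bass}. \cite{leung} ties them to the design of the product, in a model where consumers follow the case-based decision theory of \cite{gs95,gs96,gs97}. Consumers evaluate an incumbent and a new product by adding up everyone's past experiences, each measured against a personal aspiration level. A radical innovation pays more than an incremental one but is less similar to the incumbent. In each period, the new product is bought by those whose aspiration level exceeds a threshold, so that a lower threshold means a lead in the market.

Leung's main result, his Proposition~3, compares two such innovations when the network is uniform and payoffs are common to all individuals. It concerns the periods in which at least one threshold is finite. If the incremental innovation leads at the start, it keeps the lead. If the radical innovation leads at the start, it may be overtaken, and in that case it never recovers. I prove this result in full, directly from the choice rule.

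The proof rests on writing the adoption condition as a product of two terms, one depending only on cumulative sales and the other only on the aspiration level. When two specifications are compared, calendar time cancels, and the lead is decided by comparing the ratio of cumulative sales with a fixed monotone function of the aspiration level. One chain of inequalities, at the first period in which the follower catches up, shows that the follower must be the more similar product. A second chain shows that it stays ahead.

The only earlier proof I know is Leung's.\footnote{All references and comparisons are to the arXiv version. I have not seen the proofs in the journal version.} It uses two preliminary inductions, for no switching back and for the threshold structure. It then separates two parameter regimes, proves by induction in each that an incremental leader keeps its lead, and appeals to similar reasoning for overtaking. Here, one preliminary induction suffices, there are no parameter regimes, and the claim about an incremental leader needs no induction. The argument also supplies a step that the appeal to similar reasoning leaves open. Leung's induction uses the fact that the leader has weakly larger cumulative sales, whereas a product that has just overtaken its rival can have strictly smaller cumulative sales. Section~\ref{sec:product} gives an example.

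The model, the result, the equation defining the thresholds and the idea of exploiting single crossing in the aspiration level are all due to \cite{leung}. Using a monotone ratio to control weighted combinations of two functions is familiar from comparative statics (see \cite{qs}), and my bound on the ratio of cumulative sales is a form of the elementary mediant inequality. Cumulative adoption also serves as a state variable in \cite{young} and \cite{pradelski}. No result from these papers is assumed below.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:dynamics} derives the thresholds. Section~\ref{sec:product} states and discusses the comparison, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model Setup}\label{sec:model}

There are $N$ individuals, an incumbent product $p_c$ and a new product $p_n$. Everyone consumes one of the two in each period $t=0,1,2,\dots$. Let $D_n^t$ be the number who consume $p_n$ in period $t$.

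\paragraph{Individuals}
A case $(j,q,v)$ records that individual $j$ consumed product $q$ and received payoff $v$. Given the list of cases $C_t$, individual $i$, whose aspiration level is $H_i\in\mathbb{R}$, assigns to product $p$ the value
\begin{equation}\label{eq:U}
U_i^t(p)=\sum_{(j,q,v)\in C_t}s_{i,j}\,s_{p,q}\,(v-H_i).
\end{equation}
The network is uniform: $s_{i,i}=1$, and $s_{i,j}=s\in[0,1]$ for $j\neq i$. The cases from any one period thus carry total weight $W=1+s(N-1)$. Let $N_1$ be the group of individuals with the highest aspiration level, $H_{N_1}$.

\paragraph{Products}
The incumbent pays $v_L$ and the new product pays $v_H$ to every consumer, where
\[
H_i<v_L\leq H_{N_1}\leq v_H\qquad\text{for all } i\notin N_1 .
\]
Product similarities are $s_{p_n,p_c}=s_p\in(0,1)$, $s_{p_c,p_n}=0$ and $s_{p_c,p_c}=s_{p_n,p_n}=1$. The pair $(v_H,s_p)$ is the \emph{specification} of the new product.

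\paragraph{Cases and Timeline}
Everyone consumes $p_c$ in period $0$. The list $C_t$ contains one case for each individual and each period before $t$. In period $t\geq1$, individual $i$ consumes $p_n$ if $U_i^t(p_n)>U_i^t(p_c)$, and $p_c$ otherwise. Switching back is allowed.

\paragraph{Discussions}
In a finite population, many cutoffs separate the same set of buyers from the rest. As in Leung's proof, the \emph{threshold} $\uH_t$ is the aspiration level at which someone who has never consumed $p_n$ would be indifferent in period $t$, and is $-\infty$ if such a person would prefer $p_n$ at every aspiration level below $v_L$.

If $s=0$, such a person puts no weight on cases of $p_n$. If $H_{N_1}=v_L$, no such cases ever arise. In both situations $\uH_t=v_L$ for every period and every specification, so the hypothesis of Proposition~\ref{prop:main}, that two thresholds differ, cannot hold. I therefore assume from now on that $s>0$ and $H_{N_1}>v_L$.

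\section{Adoption Dynamics}\label{sec:dynamics}

Define cumulative sales $A_t$ and, for $H<v_L$, a function $g$ by
\[
A_t=\sum_{\tau=0}^{t-1}D_n^\tau,
\qquad
g(H)=\frac{s}{W}\left(1+\frac{v_H-H}{(1-s_p)(v_L-H)}\right).
\]
One can read $g(H)$ as the persuasive force of one past sale on a non-adopter with aspiration level $H$. Since $v_H>v_L$, the function $g$ is continuous and increases strictly from
\[
g(-\infty)=\frac{s}{W}\left(1+\frac{1}{1-s_p}\right)>0
\]
to $+\infty$. The first Lemma describes the whole process in terms of $A_t$ and $g$.

\begin{lemma}\label{lem:dynamics}
Exactly the members of $N_1$ consume $p_n$ in period $1$. For $t\geq2$, the threshold $\uH_t$ is the solution $H\in(-\infty,v_L)$ of
\begin{equation}\label{eq:threshold}
A_t\,g(H)=t
\end{equation}
if $A_t\,g(-\infty)<t$, and is $-\infty$ otherwise. Individual $i$ consumes $p_n$ in period $t$ if and only if $H_i>\uH_t$. Moreover, $\uH_{t+1}\leq\uH_t$, with strict inequality if $\uH_t$ is finite.
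\end{lemma}

The reason is that average past sales $A_t/t$ and current sales push each other up. A higher average persuades more individuals, and growing sales raise the average.

\section{Comparison of Product Specifications}\label{sec:product}

I now compare the processes generated by two specifications, $(v_H,s_p)$ and $(v'_H,s'_p)$, in the same population and against the same incumbent. A prime always refers to the second specification. Call a period $t\geq2$ \emph{active} if at least one of $\uH_t$ and $\uH'_t$ is finite. By Lemma~\ref{lem:dynamics}, if $t$ is active, so are the periods $2,\dots,t-1$. In a period that is not active, both specifications cover the whole market.

The comparison depends on two ratios,
\[
r_t=\frac{A_t}{A'_t}\quad(t\geq2),
\qquad
\rho(H)=\frac{g'(H)}{g(H)}\quad(-\infty\leq H<v_L).
\]
The former is the first product's advantage in past sales. The latter is the second product's advantage per sale.

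\begin{lemma}\label{lem:ratio}
In every active period, $\uH'_t-\uH_t$ has the same sign as $r_t-\rho(\uH_t)$. The function $\rho$ is constant or strictly monotone, and $\rho(-\infty)>1$ if and only if $s_p<s'_p$.
\end{lemma}

The main result follows from this sign rule.

\begin{proposition}\label{prop:main}
Consider two specifications $(v_H,s_p)$ and $(v'_H,s'_p)$ with $\uH_2<\uH'_2$, and let $t$ range over the active periods.
\begin{enumerate}
\item If $s_p\geq s'_p$, then $\uH_t<\uH'_t$ for all $t$.
\item If $s_p<s'_p$, then either
\begin{enumerate}
\item $\uH_t\leq\uH'_t$ for all $t$, or
\item there is a $\tilde t\geq2$ such that $\uH_t\leq\uH'_t$ if and only if $t\leq\tilde t$.
\end{enumerate}
\end{enumerate}
Moreover, the two thresholds coincide in at most one active period.
\end{proposition}

This contains Proposition~3 of \cite{leung}. The further hypothesis made there, $(v'_H-v_H)(s'_p-s_p)<0$, is not needed.

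To see why the result holds, suppose that the second product catches up. It does so with no more past sales than its rival, so each of its sales must be at least as persuasive to the marginal individual. In period $2$ each of its sales was less persuasive. Its advantage per sale therefore grows as diffusion reaches lower aspiration levels. At the very lowest levels only similarity matters, so it must be the more similar product. From then on both ratios work in its favor: its advantage per sale keeps growing, while its rival's advantage in past sales never exceeds what it was at the time of catching up.

The same argument settles an initial tie, which Leung discusses in a footnote to his result. The more similar product takes the lead at once.

\begin{corollary}\label{cor:tie}
If $\uH_2=\uH'_2$ and $s_p<s'_p$, then $\uH_t>\uH'_t$ in every active period $t\geq3$.
\end{corollary}

As an example, let $N=8$, $s=1$ and $v_L=0$. One individual has aspiration level $1$, one has $-1/2$, and six have $-15$. Compare the radical specification $(v_H,s_p)=(6,1/2)$ with the incremental specification $(v'_H,s'_p)=(1,3/4)$. Then $8g(H)=3+12/|H|$ and $8g'(H)=5+4/|H|$, and Lemma~\ref{lem:dynamics} gives Table~\ref{tab:example}.

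\begin{table}[ht]
\centering
\begin{tabular}{lcccccccc}
\toprule
$t$ & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9\\
\midrule
$A_t$ & 1 & 3 & 5 & 7 & 9 & 11 & 13 & 15\\
$-\uH_t$ & 0.92 & 2.40 & 3.53 & 4.42 & 5.14 & 5.74 & 6.24 & 6.67\\
Buyers (radical) & 2 & 2 & 2 & 2 & 2 & 2 & 2 & 2\\
\midrule
$A'_t$ & 1 & 2 & 4 & 6 & 8 & 10 & 12 & 14\\
$-\uH'_t$ & 0.36 & 0.57 & 1.33 & 2.40 & 4.00 & 6.67 & 12.00 & 28.00\\
Buyers (incremental) & 1 & 2 & 2 & 2 & 2 & 2 & 2 & 8\\
\bottomrule
\end{tabular}
\caption{Overtaking by an incremental innovation (thresholds rounded).}
\label{tab:example}
\end{table}

This is case 2(b) with $\tilde t=6$. The incremental product takes the lead in period $7$ although $A'_7<A_7$, so an induction that requires the leader to have weakly larger cumulative sales cannot start there. Case 2(a) also occurs. If the aspiration level $-1/2$ is changed to $-15$, then for all $t\geq2$ we have $A_t=A'_t=t-1$ and
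\[
\uH_t=-\frac{12(t-1)}{5t+3}<-\frac{4(t-1)}{3t+5}=\uH'_t .
\]

\section{Conclusion}\label{sec:conclusion}

With a uniform network and common payoffs, the race between two innovations in Leung's model is decided by a ratio of cumulative sales and a monotone function of the aspiration level. Comparing the two shows both which product can catch up and why it then stays ahead. When payoffs or network ties differ across individuals, the number of past sales need not summarize the cases, and the argument given here does not address those settings.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dynamics}}
\begin{proof}
In period $t\geq1$, the weights $s_{i,j}$ that individual $i$ puts on past cases sum to $tW$. Let $w$ be the part that falls on cases of $p_n$. Then $sA_t\leq w<tW$, and $w=sA_t$ if $i$ has never consumed $p_n$. By Equation~\eqref{eq:U},
\[
U_i^t(p_n)-U_i^t(p_c)=w(v_H-H_i)-(1-s_p)(tW-w)(v_L-H_i).
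\]
For $i\in N_1$ this is always positive. For $i\notin N_1$, dividing by $W(1-s_p)(v_L-H_i)>0$ turns it into $(w/s)g(H_i)-t$. Setting $w=sA_t$ gives the claim about period $1$, where $A_1=0$, and the formula for $\uH_t$. It also follows that, for $i\notin N_1$, the condition
\begin{equation}\label{eq:adopt}
\frac{A_t}{t}\,g(H_i)>1
\end{equation}
is sufficient for consuming $p_n$, and is necessary for consuming it for the first time.

I show by induction that $A_1/1<\dots<A_t/t$, which is vacuous for $t=1$. Suppose it holds for $t$. A buyer outside $N_1$ satisfies \eqref{eq:adopt} at her first purchase, and hence in every later period up to $t$. So \eqref{eq:adopt} is necessary as well as sufficient up to period $t$, and $0=D_n^0<D_n^1\leq\dots\leq D_n^t$. Thus $D_n^t$ exceeds the average $A_t/t$ of its predecessors, which gives $A_t/t<A_{t+1}/(t+1)$.

For $t\geq2$, Inequality~\eqref{eq:adopt} says that $H_i>\uH_t$, which also holds for $i\in N_1$. The thresholds fall as claimed because $A_t/t$ and $g$ are strictly increasing.
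\end{proof}

\subsection{Proof of Lemma~\ref{lem:ratio}}
\begin{proof}
The sign of $r_t-\rho(\uH_t)$ is that of $A_tg(\uH_t)-A'_tg'(\uH_t)$. If $\uH_t$ is finite, this equals $t-A'_tg'(\uH_t)$, which by Lemma~\ref{lem:dynamics} is positive, zero or negative according as $\uH_t$ lies below, at or above $\uH'_t$. If $\uH_t=-\infty$, then $\uH'_t$ is finite and $A_tg(-\infty)\geq t>A'_tg'(-\infty)$, so both signs are positive.

Multiplying $g$ and $g'$ by $v_L-H$ shows that $\rho$ is a ratio of two positive affine functions of $H<v_L$, so it is constant or strictly monotone. The last claim is read off the formula for $g(-\infty)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
If $\uH_t<\uH'_t$ in every active period, there is nothing to prove. Otherwise, let $T\geq3$ be the first active period with $\uH_T\geq\uH'_T$. Note that $\uH_T$ is finite.

\emph{Step 1.} The first product sells weakly more in every period before $T$, so $r_T\geq1$. Lemma~\ref{lem:ratio}, applied in periods $2$ and $T$, gives
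\[
\rho(\uH_2)<r_2=1\leq r_T\leq\rho(\uH_T).
\]
As $\uH_T<\uH_2$, the function $\rho$ is strictly decreasing. Hence $\rho(-\infty)>\rho(\uH_T)\geq1$, that is, $s_p<s'_p$. This proves part 1.

\emph{Step 2.} Let $t>T$ be active, and suppose inductively that $\uH_\tau\geq\uH'_\tau$ for $T\leq\tau<t$. The second product sells weakly more in those periods and $r_T\geq1$, so $A_t-A_T\leq r_T(A'_t-A'_T)$. Adding $A_T=r_TA'_T$ gives $r_t\leq r_T$. Since $\uH_t<\uH_T$,
\[
r_t\leq r_T\leq\rho(\uH_T)<\rho(\uH_t),
\]
and Lemma~\ref{lem:ratio} yields $\uH_t>\uH'_t$. Thus a tie can occur only in period $T$, and 2(b) holds, with $\tilde t=T$ if there is a tie and $\tilde t=T-1$ otherwise.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tie}}
\begin{proof}
If any period is active, then $\uH_2$ is finite, and Lemma~\ref{lem:ratio} gives $\rho(\uH_2)=r_2=1<\rho(-\infty)$. So $\rho$ is strictly decreasing, and the induction in Step 2 applies with $T=2$.
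\end{proof}

\end{document}
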